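# The Blind Window of Sequentially Updated Residuals: Optimal Delay for Detecting Stationary Errors in Polynomial Regressions of Growing Degree

Claude

*Autonomous unpublished manuscript*

**Abstract:** A polynomial regression of degree $p$ is monitored up to a horizon $T$ for a change, after time $q$, from random walk errors to stationary errors. We ask how soon any procedure can react when $p$ may grow with $T$. For $p\le 2q$, the sequentially updated residuals are exponentially insensitive to the post-change data until shortly before time $q+p^2/(4q)$. We then determine the optimal delay for Gaussian errors with independent pre-change increments and a regular post-change spectrum, when $q$ is of order $T$ and $p/q$ stays below and away from $2$. The delay is of order $\log T$ if $p^2=O(T\log T)$. If $p^2/(T\log T)\to\infty$, it equals $p^2/(4q)$ plus an explicit term of order $(p^2/q)^{1/3}(\log T)^{2/3}$. One formula gives the constants in all regimes. The lower bound holds for every stopping rule of given level, in the worst case over the trend, at all but $o(T)$ change-points. It is attained by a residual control chart which needs neither the variance nor the post-change spectrum.

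## 1. INTRODUCTION

Whether the deviations of a series from its trend accumulate or revert is a basic question in econometrics and quality control. It cannot be separated from the choice of the trend model, because a rich family of deterministic functions can imitate a random walk, see Phillips (1998). In sequential monitoring there is a further difficulty. Evidence of a change lies in the most recent observations, where a fitted polynomial follows the data most closely.

Steland (2007) introduced variance ratio control charts for detecting stationarity. Steland (2008) extended them to polynomial regressions by refitting the trend after each observation and using the full vector of *sequentially updated residuals*. That theory keeps the degree $p$ fixed and describes the stopping time on the scale of the horizon $T$. The accompanying simulations show little power against late changes, which is attributed to the problem rather than to the chart. This leaves open how far the delay can be reduced, and how large a degree the method can bear. The degree is also fixed in the retrospective results of Aue et al. (2008) and Gavioli-Akilagun and Fryzlewicz (2023) on changes in a polynomial mean.

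This article answers both questions in the Gaussian model of Section 2, for change-points $q$ of order $T$ with $p/q$ below and away from $2$. The degree has no first-order cost precisely when $p=o(\sqrt{T\log T})$. For $p^2/(T\log T)\to\infty$ the optimal delay is

$$
\frac{p^2}{4q}+(1+o(1))\left\{\frac{3\pi}{4k(\pi)}\Bigl(1-\frac{p^2}{4q^2}\Bigr)\log\frac{T}{(p^2/q)^{1/3}}\right\}^{2/3}\Bigl(\frac{p^2}{4q}\Bigr)^{1/3},
$$

where $k(\pi)$, assumed positive, is the Kullback–Leibler information of the change at frequency $\pi$. The leading term does not depend on the size of the change. The second term depends on the post-change spectrum only at its highest frequency, although a unit root is a property of frequency zero. It also follows that a change at time $\vartheta T$, $\vartheta\ge1/2$, is detectable before the horizon if $\lim p/T<2\sqrt{\vartheta(1-\vartheta)}$. If the inequality is reversed, no rule has nontrivial worst-case power.

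Two lines of earlier work are close to ours. Logarithmic delay bounds go back to Lorden (1971). Lai (1998) extended them to dependent data, and Liang et al. (2021) to information which grows nonlinearly in time. We use Lai's change of measure over short windows, and for fixed $p$ our formula reduces to the value his theory leads one to expect. These results take the growth of the information as given. Finding that growth is the main task here.

The second line concerns polynomials on equidistant points. Coppersmith and Rivlin (1992) found the critical degree $\sqrt t$ for $t$ points. Rakhmanov (2007) showed that a polynomial bounded on such a grid in $[-1,1]$ is controlled on $|y|<\sqrt{1-p^2/t^2}$. Outside this interval lies the saturated region of the discrete Chebyshev polynomials, see Baik et al. (2007). The time $q+p^2/(4q)$ is the moment at which observation $q$ leaves that known region. Treating such projections as spectral projections of a difference operator is the method of Borodin and Olshanski (2017, and their earlier work), see also Gorin (2008). For the delay we need a Szegő theorem, in the spirit of Kac et al. (1953), for a short window at the edge of the saturated region and uniformly from bounded $p$ to $p$ of order $T$. To the best of our knowledge, this theorem and the resulting delay bounds for growing degree are new.

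Section 2 specifies the model and the chart. Section 3 studies the residual projection, and Section 4 derives the optimal delay. Proofs are collected in two appendices.

## 2. MODEL, ASSUMPTIONS, AND THE METHOD

### 2.1 Model and Assumptions

We observe sequentially

$$
Y_t=\beta_0+\beta_1t+\dots+\beta_pt^p+\epsilon_t,\qquad t=0,\dots,T,
$$

where $\beta\in\mathbb R^{p+1}$ is unknown, $p=p_T<T$ is known, and $\epsilon_0=0$. Under the null hypothesis $H_0$ the increments $\epsilon_t-\epsilon_{t-1}$ are i.i.d. $N(0,\sigma^2)$. Under the change-point model this holds for $t\le q$, and

$$
\epsilon_t=\epsilon_q+\sigma\eta_t,\qquad t>q. \tag{2.1}
$$

The corresponding laws are denoted by $P_{0,\beta}$ and $P_{q,\beta}$. We impose the following condition.

**(G)** $\{\eta_t\}$ is a centered stationary Gaussian process, independent of $\epsilon_1,\dots,\epsilon_q$, with $\operatorname{Cov}(\eta_0,\eta_j)=\pi^{-1}\int_0^\pi g(\omega)\cos(j\omega)\,d\omega$. The function $g$ is continuous and positive on $[0,\pi]$, does not depend on $T$, and satisfies $4g(\pi)\ne1$.

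In units of $\sigma^2$, the change turns the spectral density of the increments from $1$ into $f(\omega)=4\sin^2(\omega/2)g(\omega)$. Put

$$
\chi(u)=\tfrac12(u-1-\log u),\qquad k=\chi\circ f .
$$

Then $k$ is nonnegative, integrable and continuous on $(0,\pi]$, and $k(\pi)>0$.

A *rule of level* $\alpha\in(0,1)$ is a sequence of stopping times $\tau=\tau_T$ with

$$
\sup_\beta P_{0,\beta}(\tau\le T)\le\alpha+o(1),\qquad T\to\infty.
$$

It may depend on $\sigma$ and $g$. Independent Gaussian increments satisfy the weak dependence assumption (E) of Steland (2008). Our lower bounds therefore apply to every rule which keeps its level, uniformly in $\beta$, under that assumption.

Let $\widehat\epsilon(t)$ be the vector of least squares residuals computed from $Y_0,\dots,Y_t$. Let $\Pi_t$ be the orthogonal projection of $\mathbb R^t$ onto the complement of the polynomials of degree less than $p$, and put

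$$
e(t)=\Pi_t\,(Y_1-Y_0,\dots,Y_t-Y_{t-1})' .
$$

As linear functions of the data, $\widehat\epsilon(t)$ and $e(t)$ have the same kernel. Hence each determines the other, and each determines all earlier residual vectors. Their laws do not depend on $\beta$.

### 2.2 Notation

We shall use throughout

$$
a_q=\frac{p^2}{4q},\qquad \nu_q=1-\frac{a_q}{q},\qquad w_T=(\log T)^{2/3}\Bigl(\log T+\frac{p^2}{T}\Bigr)^{1/3},\qquad L_T=\log\frac{T}{w_T}.
$$

Since $p<T$, we have $w_T=o(T)$ and $(2/3-o(1))\log T\le L_T\le\log T$.

For an integer interval $W\subset\{1,\dots,t\}$, the coordinate projection is denoted by $1_W$. For a continuous function $\varphi$ on $[0,\pi]$, let $\Gamma_W(\varphi)$ be the $t\times t$ matrix with entries

$$
\frac1\pi\int_0^\pi\varphi(\omega)\cos((i-j)\omega)\,d\omega,\qquad i,j\in W,
$$

and zeros elsewhere. Its eigenvalues lie in the convex hull of $0$ and the range of $\varphi$. The spectral, Hilbert–Schmidt and trace norms of a matrix are written $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. For symmetric $A$, $1(A\ge u)$ is the spectral projection for $[u,\infty)$.

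### 2.3 Monitoring Procedure

Let $b_1,b_2,\dots$ enumerate the cosine polynomials with rational coefficients whose maximum is less than $1/2$. Put $n=\lceil\log T\rceil$ and $m=\lceil w_T/\sqrt n\rceil$. Consider all triples $(r,t,l)$ with

$$
r\in\{m,2m,\dots\},\qquad t=r+\lceil a_r\rceil+im\le T,\qquad i,l\in\{1,\dots,n\},
$$

and let $N_T$ be their number. Here $r$ is a candidate change-point. Note that $t>r+a_r\ge p$. The control statistics are the variance ratios

$$
U_{r,t,l}=\frac{e(t)'\,\Gamma_{(r,t]}(b_l)\,e(t)}{\widehat\sigma_t^2},\qquad \widehat\sigma_t^2=\frac{\|e(t)\|^2}{t-p}.
$$

Their null distributions are free of $\beta$ and $\sigma$. Let $c_{r,t,l}$ be the smallest $c$ with $P_0(U_{r,t,l}>c)\le\alpha/N_T$. The control chart is

$$
R_T=\inf\{t:\ U_{r,t,l}>c_{r,t,l}\text{ for some triple }(r,t,l)\},\qquad \inf\emptyset=\infty .
$$

By the union bound, $P_{0,\beta}(R_T\le T)\le\alpha$ for all $T$, $\beta$ and $\sigma$.

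## 3. RESULTS FOR THE RESIDUAL PROJECTION

### 3.1 The Blind Window

Define the symmetric $t\times t$ matrix $A_t$ by

$$
v'A_tv=\sum_{j=1}^{t-1}\gamma_j(v_{j+1}-v_j)^2,\qquad \gamma_j=j(t-j).
$$

We call $\gamma_j$ the weight of the edge $j$, which joins $j$ and $j+1$. Part (i) of the following lemma is the classical difference equation of the discrete Chebyshev polynomials.

**Lemma 3.1.**

*(i) $\Pi_t=1(A_t\ge p^2)$.*

*(ii) If $t=q+d$ with $1\le d\le q$, and $W=(q,t]$, then for all $z\ge0$*

$$
\bigl\|1\bigl(A_t\ge4q(d+z)\bigr)1_W\bigr\|\le9\exp\Bigl(-\frac{z^{3/2}}{\sqrt{2(d+z)}}\Bigr).
$$

The choice $z=a_q-d$ leads to our first lower bound. It requires neither (2.1) nor (G).

**Theorem 3.1.** *Let $p\le2q$ and $t=q+d\le T$ with $1\le d\le a_q$.*

*(i) If $Y_{q+1},\dots,Y_t$ are altered by an arbitrary vector $v$, then $\widehat\epsilon(t)$ moves by at most*

$$
9\exp\bigl(-(a_q-d)^{3/2}/\sqrt{2a_q}\bigr)\|v\|
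$$

*in the Euclidean norm.*

*(ii) Let the errors be any Gaussian process whose first $q$ increments are i.i.d. $N(0,\sigma^2)$ and whose later increments have second moments at most $\sigma^2T^B$, where $B\ge0$. Denote the law of the data by $P_{*,\beta}$. Suppose that*

$$
d\le a_q-2(B+1)^{2/3}a_q^{1/3}(\log T)^{2/3}.
$$

*Then the laws of $\widehat\epsilon(t)$ under this model and under $H_0$ are within $CT^{-1/2}$ in total variation, with an absolute constant $C$. Moreover, every stopping time satisfies*

$$
\inf_\beta P_{*,\beta}(\tau\le t)\le\sup_\beta P_{0,\beta}(\tau\le t)+CT^{-1/2}+T^{-1}.
$$

For independent Gaussian innovations, part (ii) covers all alternatives considered by Steland (2008): a switch of the autoregressive parameter, a jump to stationary errors of scale a power of $T$, and an additional break in the slope. For a rule based on the residuals, the probabilities in (ii) do not depend on $\beta$. Such a rule is thus blind for every trend, including the trend zero.

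### 3.2 A Szegő Theorem at the End of the Blind Window

For $a_q<q$ and $x>0$ define

$$
J_{q,x}(\varphi)=\frac1{\pi\nu_q}\int_0^\pi\varphi(\omega)\bigl(x-a_q\cot^2(\omega/2)\bigr)_+\,d\omega .
$$

A sequence of pairs $(q,x)$, indexed by $T$, is called *regular* if for some $c\in(0,1)$

$$
cT\le q\le T,\qquad a_q\le(1-c)q,\qquad cw_T\le x\le w_T/c .
$$

**Lemma 3.2.** *For regular $(q,x)$ we have $x^{3/2}(a_q+x)^{-1/2}\asymp\log T$ and, with $C$ depending only on $c$,*

$$
|J_{q,x}(\varphi)|\le C\log T\,\Bigl(\int_0^\pi|\varphi|+\sup_{[\pi/2,\pi]}|\varphi|\Bigr).
$$

*Under (G), $J_{q,x}(k)\asymp\log T$.*

**Theorem 3.2.** *Let $(q,x)$ be regular and such that $t=q+a_q+x$ is an integer. Put $W=(q,t]$ and $B=\Pi_t\Gamma_W(\varphi)\Pi_t$, where $\varphi$ is a fixed continuous function.*

*(i) For every Lipschitz function $F$ with $F(0)=0$,*

$$
\operatorname{tr}F(B)=J_{q,x}(F\circ\varphi)+o(\log T).
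$$

*In particular, $\|\Pi_t1_W\|_2^2=O(\log T)$.*

*(ii) Let $\Sigma$ be symmetric with $\|\Sigma\|=O(1)$ and $1_W\Sigma1_W=\Gamma_W(\widetilde\varphi)$ for a fixed continuous $\widetilde\varphi$. Then*

$$
\operatorname{tr}(B\Sigma)=J_{q,x}(\varphi\widetilde\varphi)+o(\log T).
$$

The weight in $J_{q,x}$ has a simple meaning. Frequency $\omega$ of the post-change data begins to show in the residuals after $a_q+a_q\cot^2(\omega/2)=a_q/\sin^2(\omega/2)$ observations. The highest frequency comes first.

## 4. ASYMPTOTIC RESULTS FOR THE CHANGE-POINT MODEL

Fix $\kappa\in(0,1/2)$ and consider the change-points

$$
\mathcal Q_T=\{q\in\mathbb N:\ q\ge\kappa T,\ \ a_q\le(1-\kappa)q,\ \ q+a_q\le(1-\kappa)T\}.
$$

For $q\in\mathcal Q_T$ let $x_q$ be the solution of

$$
J_{q,x_q}(k)=L_T. \tag{4.1}
$$

The function $x\mapsto J_{q,x}(k)/x$ is positive, continuous and nondecreasing. Hence $x_q$ exists and is unique. Lemma 3.2 with $x=w_T$ then shows that $x_q\asymp w_T$, uniformly on $\mathcal Q_T$.

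The next two theorems are the main results. They identify $a_q+x_q$ as the optimal delay, up to an error $o(x_q)$.

**Theorem 4.1.** *Assume (2.1) and (G), and let $\delta\in(0,1)$. For every rule $\tau$ of level $\alpha$ there are sets $\mathcal N_T$ of $O(T/\log T)$ change-points such that*

$$
\inf_\beta P_{q,\beta}\bigl(\tau\le q+a_q+(1-\delta)x_q\bigr)\le\alpha+o(1),
$$

*uniformly in $q\in\mathcal Q_T\setminus\mathcal N_T$.*

The exceptional set allows for rules which spend their false alarm probability on a few prespecified change-points.

**Theorem 4.2.** *Assume (2.1) and (G), and let $\delta\in(0,1)$. The chart $R_T$ satisfies*

$$
P_{q,\beta}\bigl(R_T\le q+a_q+(1+\delta)x_q\bigr)\to1,
$$

*uniformly in $q\in\mathcal Q_T$, $\beta$ and $\sigma$.*

Solving (4.1) gives three regimes. Put $I=\pi^{-1}\int_0^\pi k(\omega)\,d\omega$.

**Corollary 4.1.** *Assume (G), let $q=q_T\in\mathcal Q_T$, and put $d_q=a_q+x_q$.*

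*(i) If $p^2=o(T\log T)$, then $d_q\sim I^{-1}\log T$.*

*(ii) If $a_q/\log T\to\lambda\in(0,\infty)$, then $d_q\sim y\log T$, where $y>1/I$ solves*

$$
\frac1\pi\int_0^\pi k(\omega)\Bigl(y-\frac{\lambda}{\sin^2(\omega/2)}\Bigr)_+d\omega=1 .
$$

*(iii) If $p^2/(T\log T)\to\infty$, then $d_q\sim a_q$ and*

$$
d_q-a_q\sim\Bigl(\frac{3\pi\nu_qL_T}{4k(\pi)}\Bigr)^{2/3}a_q^{1/3},\qquad L_T\sim\log T-\tfrac13\log a_q .
$$

**Corollary 4.2.** *Assume (2.1) and (G). Let $q=\lfloor\vartheta T\rfloor$ with $\vartheta\in[1/2,1)$, and let $p/T\to\lambda\in[0,1)$.*

*(i) If $\lambda<2\sqrt{\vartheta(1-\vartheta)}$, then $\inf_\beta P_{q,\beta}(R_T\le T)\to1$.*

*(ii) If $\lambda>2\sqrt{\vartheta(1-\vartheta)}$, then $\inf_\beta P_{q,\beta}(\tau\le T)\le\alpha+o(1)$ for every rule of level $\alpha$.*

**Example 4.1.** Let $\{\eta_t\}$ be an AR(1) process with parameter $\rho\in(-1,1)$ and standard normal innovations. Then $f(\pi)=4/(1+\rho)^2>1$, so (G) holds, and $I=(1-\rho)/(2(1+\rho))$. For $\rho=0$ the optimal delay is $(2+o(1))\log T$ as long as $p^2=o(T\log T)$. For $\rho=0$ and $p\sim T^\zeta$ with $1/2<\zeta<1$, it is

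$$
\frac{p^2}{4q}+(1+o(1))\Bigl(\frac{\pi(2-\zeta)\log T}{3-\log4}\Bigr)^{2/3}\Bigl(\frac{p^2}{4q}\Bigr)^{1/3}.
$$

**Remark 4.1.** Attainability is proved for independent Gaussian pre-change increments only. We do not claim that $R_T$ keeps its level under general weak dependence. The sharp results also leave out the cases $p\ge2q$, $q=o(T)$ and $f(\pi)=1$.

## APPENDIX A: PROOFS OF RESULTS FROM SECTION 3

We write $a,\nu,A,\Pi$ for $a_q,\nu_q,A_t,\Pi_t$. If $t=q+d$ with $d\le q$, then

$$
\gamma_{q+y}=qd-y(q-d)-y^2,\qquad 0\le y\le d, \tag{A.1}
$$

is decreasing in $y$ and at most $qd$. Also, a form $\sum_j\gamma'_j(v_{j+1}-v_j)^2$ with weights in $[0,u]$ lies between $0$ and $4u\|v\|^2$.

**A.1. Proof of Lemma 3.1.** (i) We have

$$
(Av)_j=\gamma_j(v_j-v_{j+1})+\gamma_{j-1}(v_j-v_{j-1}),\qquad\gamma_0=\gamma_t=0.
$$

Thus $A$ maps $j^i$ to $i(i+1)j^i$ plus terms of lower degree. By symmetry, its eigenvectors are the orthogonal polynomials on $\{1,\dots,t\}$, with eigenvalues $i(i+1)$. Finally, $i(i+1)\ge p^2$ if and only if $i\ge p$.

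(ii) We use polynomial approximation for banded matrices, as in Demko et al. (1984). Let $i=\lfloor z/2\rfloor$, and obtain $A^\circ$ from $A$ by keeping only the edges $j\ge q+1-i$. Their weights are at most $q(d+z/2)$, so that $0\le A^\circ\le u:=4q(d+z/2)$.

Let $v$ be supported in $W$. Each multiplication by $A$ extends the support by at most one point, so $A^jv=(A^\circ)^jv$ for $j\le i$. For the Chebyshev polynomial $\mathcal T_i$ we therefore get $\|\mathcal T_i(2A/u-1)v\|\le\|v\|$.

Put $\varrho=(d+z)/(d+z/2)$. On $[4q(d+z),\infty)$ the function $\mathcal T_i(2\,\cdot/u-1)$ is at least

$$
\mathcal T_i(2\varrho-1)=\cosh\bigl(2i\operatorname{artanh}\sqrt{1-1/\varrho}\bigr)\ge\tfrac12\exp\Bigl((z-2)\sqrt{\tfrac{z}{2(d+z)}}\Bigr).
$$

The assertion follows, since $2e^{\sqrt2}<9$. ∎

The following standard device transfers bounds from the residuals to arbitrary rules. A bar denotes the mixture over $\beta\sim N(0,s^2\mathbf I)$, independent of the errors.

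**Lemma A.1.** *Fix $T$ and $t\le T$. Suppose the laws $Q_0,Q_1$ of $e(t)$ under two error models satisfy $Q_1(E)\le c_1Q_0(E)+c_2$ for all Borel sets $E$. Then, for all sufficiently large $s$,*

$$
\bar P_1(E)\le c_1\bar P_0(E)+c_2+1/T\qquad\text{for all }E\in\sigma(Y_0,\dots,Y_t).
$$

*Proof.* The data are equivalent to $e(t)$ together with the vector of fitted values divided by $s$. The latter equals $\xi+\xi'/s$. Here $\xi$ is independent of the errors and is a nondegenerate Gaussian vector in the space of polynomial vectors, with a law free of $s$, while $\xi'$ is a function of the errors. Condition on the errors and use dominated convergence. Under either model, the law of the pair tends in total variation to that of $(e(t),\xi)$ as $s\to\infty$. By Fubini's theorem, the assumed inequality holds for these product laws. ∎

**A.2. Proof of Theorem 3.1.** (i) The residuals of the levels are given by the projection $1(A_{t+1}\ge(p+1)^2)$, and the first $q+1$ coordinates are unaltered. Since $p\le2q$, we have $d\le a\le q$ and $(p+1)^2\ge4(q+1)a$. Apply Lemma 3.1(ii) with $q+1$ in place of $q$ and $z=a-d$.

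(ii) Take $\sigma=1$. Let $\mu$ and $\mathbf I+D$ be the mean and the covariance matrix of the first $t$ error increments. Then

$$
\mu=1_W\mu,\qquad D=1_WD+(\mathbf I-1_W)D1_W,\qquad \|\mu\|^2\le T^{B+1},\qquad \|D\|\le T^{B+1}.
$$

Lemma 3.1 gives $\|\Pi1_W\|\le9T^{-2B-2}$. Hence $\|\Pi\mu\|\le9T^{-3/2}$ and $\|\Pi D\Pi\|_2\le18T^{-1/2}$.

We may assume that the last bound is at most $1/2$. The Kullback–Leibler divergence of the law of $e(t)$ from its null law is then at most $(\|\Pi D\Pi\|_2^2+\|\Pi\mu\|^2)/2$. Pinsker's inequality gives the first assertion, and Lemma A.1 with $c_1=1$ gives the second. ∎

**A.3. Proof of Lemma 3.2.** We have $a\asymp p^2/T$ and $\log T\le w_T\le\log T+p^2/T$. Hence $a+x\asymp\log T+p^2/T$, which gives the first claim.

If $a\le x$, then $x\asymp\log T$, and the weight in $J_{q,x}$ is at most $x$. If $a>x$, the weight is at most $x$ and is supported in a subinterval of $[\pi/2,\pi]$ of length at most $2\sqrt{x/a}$. This proves the upper bound.

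The weight is at least $x/2$ on an interval which ends at $\pi$ and has length of order $\sqrt{x/(a+x)}$. Since $k$ is nonnegative and is bounded away from zero near $\pi$, the last claim follows. ∎

**A.4. Proof of Theorem 3.2.** We show that $\Pi1_W$ is close to the projection onto an explicit family of local cosine vectors. The argument combines Neumann bracketing (Reed and Simon, 1978, Sec. XIII.15) with a resolvent form of the eigenvector comparison of Davis and Kahan (1970).

Put $d=a+x$ and $h=4qx$, so that $4qd=p^2+h$. For large $T$ we have $d\le(1-c/2)q$. Fix an integer $K\ge4$. The constants in $O(\cdot)$ do not depend on $K$ or on the parameter $s$ below. The terms $o(\cdot)$ and $O_K(\cdot)$ may depend on them.

*Step 1: Decoupling.* Let $d_0=\min(d,\lceil4x/c\rceil)$. Split $(q,q+d_0]$ into $K$ consecutive blocks whose lengths differ by at most one. These lengths are of order $x/K$ and tend to infinity.

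Obtain $A^{(1)}$ from $A$ by deleting the edge $q$ and the edge at the right end of each block. Then $A-A^{(1)}$ has rank at most $K+1$, and $A^{(1)}$ commutes with $1_W$. If the remainder $(q+d_0,t]$ is nonempty, its edges have weight at most $qd-2qx$ by (A.1). On the remainder we thus have

$$
A^{(1)}\le p^2-h. \tag{A.2}
$$

Obtain $A^{(2)}$ from $A^{(1)}$ by replacing all weights inside each block $(j_0,j_0+\ell]$ by $\gamma_{j_0}$. The weights decrease on $W$ and consecutive weights differ by at most $2q$. Hence

$$
0\le A^{(2)}-A^{(1)},\qquad\|A^{(2)}-A^{(1)}\|=O(h/K). \tag{A.3}
$$

On such a block, $A^{(2)}$ has the orthonormal eigenvectors

$$
\psi(j)\propto\cos\bigl(\omega_\psi(j-j_0-\tfrac12)\bigr),\qquad \omega_\psi\in\{0,\pi/\ell,\dots,(\ell-1)\pi/\ell\},
$$

extended by zero. Their eigenvalues are $4\gamma_{j_0}\sin^2(\omega_\psi/2)\le p^2+h$. For $|s|\le1/2$ let $\mathcal G(s)$ consist of those $\psi$, from all $K$ blocks, whose eigenvalue is at least $p^2+sh$. Put $N(s)=\#\mathcal G(s)$.

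*Step 2: Counting.* We claim that, for continuous $\varphi$,

$$
\sum_{\psi\in\mathcal G(s)}\varphi(\omega_\psi)=J_{q,x}(\varphi)+O\bigl((K^{-1}+|s|^{1/2})\log T\bigr)+o(\log T). \tag{A.4}
$$

Call $\omega\in(0,\pi]$ admissible for a block if $4\gamma_{j_0}\sin^2(\omega/2)\ge p^2+sh$. Write $j_0=q+y$. Since $y=O(x)$ and $x=o(q)$, (A.1) gives $\gamma_{j_0}/q=d-\nu y+o(x)$. Admissibility therefore means

$$
\nu y\le x-a\cot^2(\omega/2)-\frac{sx}{\sin^2(\omega/2)}+o(x).
$$

Let $\ell(\omega)$ be the total length of the blocks for which $\omega$ is admissible. We have $x/\nu\le d_0$, because $\nu\ge c$ and $d\le q$. Hence, uniformly in $\omega$,

$$
\ell(\omega)=\frac{(x-a\cot^2(\omega/2))_+}{\nu}+O\Bigl(\frac xK+x\min\Bigl\{1,\frac{|s|}{\sin^2(\omega/2)}\Bigr\}\Bigr)+o(x).
$$

Both $\ell(\omega)$ and the main term vanish unless $\cos^2(\omega/2)\le3x/(2d)$. This condition defines an interval of length $O(\sqrt{x/d})$. The integral of the minimum over this interval is $O(\sqrt{|s|x/d})$. Indeed, for $d\ge3x$ we have $\sin^2(\omega/2)\ge1/2$ there, and for $d<3x$ the integral over all of $[0,\pi]$ is $O(\sqrt{|s|})$.

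Within each block the admissible frequencies form an interval, and the mesh of the $\omega_\psi$ tends to zero. The sum in (A.4) thus equals

$$
\frac1\pi\int_0^\pi\varphi(\omega)\ell(\omega)\,d\omega+O_K(1)+o\Bigl(\int_0^\pi\ell(\omega)\,d\omega\Bigr).
$$

Since $x\sqrt{x/d}\asymp\log T$, (A.4) follows.

From now on $s=K^{-1/2}$, and $G$ is the projection onto the span of $\mathcal G(s)$. By (A.4) and Lemma 3.2,

$$
N(\pm s)=O(\log T),\qquad N(-s)-N(s)=O(K^{-1/4}\log T)+o(\log T). \tag{A.5}
$$

*Step 3: The vectors in $\mathcal G(s)$ survive the regression.* For symmetric $X$ put $\mathcal R(X)=((X-p^2)/h-\mathrm i)^{-1}$, a matrix of norm at most one. The resolvent identity, the rank bound and (A.3) give

$$
\|\mathcal R(A)-\mathcal R(A^{(1)})\|_2^2\le4(K+1),\qquad\|\mathcal R(A^{(1)})-\mathcal R(A^{(2)})\|=O(1/K). \tag{A.6}
$$

If $v$ and $\widetilde v$ are real eigenvectors of $X$ and $\widetilde X$ with eigenvalues $p^2+uh$ and $p^2+\widetilde uh$, then

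$$
\bigl|v'\bigl(\mathcal R(X)-\mathcal R(\widetilde X)\bigr)\widetilde v\bigr|=\frac{|u-\widetilde u|}{\sqrt{(1+u^2)(1+\widetilde u^2)}}\,|v'\widetilde v|. \tag{A.7}
$$

For $u<0$ and $s\le\widetilde u\le1$, the fraction is at least $s/2$. Square (A.7) and sum over the eigenvectors of $A$ with eigenvalue below $p^2$ and over $\mathcal G(s)$. This yields

$$
\|(\mathbf I-\Pi)G\|_2^2\le\frac4{s^2}\bigl\|\bigl(\mathcal R(A)-\mathcal R(A^{(2)})\bigr)G\bigr\|_2^2=O_K(1)+O(K^{-1}\log T). \tag{A.8}
$$

*Step 4: Little else survives.* For a constant $M\ge1$ write $\Pi=\Pi'+\Pi''$, where $\Pi''=1(A\ge p^2+(M+1)h)$. Lemma 3.1(ii) with $z=Mx$ gives

$$
\|\Pi''1_W\|\le9\exp\bigl(-Mx^{3/2}/(2\sqrt d)\bigr).
$$

By Lemma 3.2 we can fix $M$ such that this is at most $9/T$. Then $\|\Pi''1_W\|_2^2=o(1)$.

Next write $1_W=G_++G_-$, where $G_+=1_W\,1(A^{(1)}\ge p^2-sh)$. By (A.2), (A.3) and the min-max principle, $G_+$ has rank at most $N(-s)$. For $0\le u\le M+1$ and $\widetilde u\le-s$, the fraction in (A.7) is at least $s/(2M+4)$. The first bound in (A.6) thus gives $\|\Pi'G_-\|_2^2=O_K(1)$. Altogether,

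$$
\|\Pi1_W\|_2^2\le N(-s)+O_K(1). \tag{A.9}
$$

Since $1_WG=G$, we obtain from (A.5), (A.8) and (A.9)

$$
\|\Pi1_W-G\|_2^2=\|\Pi1_W\|_2^2-N(s)+2\|(\mathbf I-\Pi)G\|_2^2=O(K^{-1/4}\log T)+o(\log T). \tag{A.10}
$$

*Step 5: Diagonalization.* Suppose first that $\varphi$ is a cosine polynomial. Then $\Gamma_W(\varphi)\psi-\varphi(\omega_\psi)\psi$ vanishes except at a bounded number of points near the two ends of the block of $\psi$. There its entries are $O(\ell^{-1/2})$. By uniform approximation, it follows for every continuous $\varphi$ that

$$
\max_\psi\|\Gamma_W(\varphi)\psi-\varphi(\omega_\psi)\psi\|\to0. \tag{A.11}
$$

Put $B_0=\sum_{\psi\in\mathcal G(s)}\varphi(\omega_\psi)\psi\psi'$. By (A.11), $\|G\Gamma_W(\varphi)G-B_0\|_1=o(\log T)$. Furthermore,

$$
B-G\Gamma_W(\varphi)G=(\Pi1_W-G)\Gamma_W(\varphi)1_W\Pi+G\Gamma_W(\varphi)(1_W\Pi-G).
$$

The inequality $\|XY\|_1\le\|X\|_2\|Y\|_2$, together with (A.9) and (A.10), now gives

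$$
\|B-B_0\|_1=O(K^{-1/8}\log T)+o(\log T).
$$

By Lidskii's theorem (Bhatia, 1997, Ch. III), the $\ell^1$ distance between the ordered eigenvalues of two symmetric matrices is at most the trace norm of their difference. Consequently,

$$
|\operatorname{tr}F(X)-\operatorname{tr}F(\widetilde X)|\le\operatorname{Lip}(F)\,\|X-\widetilde X\|_1. \tag{A.12}
$$

We have $\operatorname{tr}F(B_0)=\sum_\psi F(\varphi(\omega_\psi))$. By (A.11), we also have $\operatorname{tr}(B_0\Sigma)=\sum_\psi(\varphi\widetilde\varphi)(\omega_\psi)+o(\log T)$. Apply (A.4) to these sums, divide by $\log T$, and let first $T\to\infty$ and then $K\to\infty$. This proves (i) and (ii). ∎

## APPENDIX B: PROOFS OF RESULTS FROM SECTION 4

We take $\sigma=1$ and write $L=L_T$. Uniformity in $q$ follows because the arguments apply to every sequence $q=q_T\in\mathcal Q_T$.

Under (2.1) the first $t=q+d$ error increments have covariance matrix

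$$
\Sigma=\mathbf I+D=\mathbf I_q\oplus\Delta\Sigma_\eta\Delta'.
$$

Here $\Sigma_\eta$ is the covariance matrix of $(\eta_t)_{t\in W}$, and $\Delta$ has ones on the diagonal and minus ones just below it. Thus $\|\Sigma\|=O(1)$ and $D=1_WD1_W$. Moreover, $D$ differs from $\Gamma_W(f-1)$ only in row and column $q+1$, so that

$$
\|D-\Gamma_W(f-1)\|_1=O(1). \tag{B.1}
$$

**Lemma B.1.** *Let $(q,x)$ and $t$ be as in Theorem 3.2, and let $\mu_1,\mu_2,\dots$ be the eigenvalues of $\Pi\Sigma\Pi$ on the range of $\Pi$. Then*

$$
\sum_i\chi(\mu_i)\le J_{q,x}(k)+o(\log T),\qquad\sum_i(\mu_i-1)^2=O(\log T).
$$

*Proof.* The second sum equals $\|\Pi D\Pi\|_2^2\le\|D\|^2\|\Pi1_W\|_2^2$, which is $O(\log T)$.

For $\zeta\in(0,1)$ the function $\chi_\zeta(u)=\chi(\max(u,\zeta))$ is Lipschitz, vanishes at $1$, and is at most $\chi$. By (B.1), (A.12) and Theorem 3.2(i),

$$
\sum_i\chi_\zeta(\mu_i)\le J_{q,x}(k)+o(\log T).
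$$

Since $\chi(u)-\chi_\zeta(u)\le\frac12\log_+(\zeta/u)$, it suffices to show that

$$
\sum_i\log_+(\zeta/\mu_i)=O(\sqrt\zeta\,\log T) \tag{B.2}
$$

for small $\zeta$, with a constant free of $\zeta$. Put $g_0=\min g>0$, so that $\Sigma_\eta\ge g_0\mathbf I$.

Suppose first that $a<x$. Then $d=O(\log T)$. The eigenvalues of $\Delta\Delta'$ are

$$
4\sin^2\frac{(2i-1)\pi}{4d+2}\ge\frac{4i^2}{9d^2},\qquad i=1,\dots,d.
$$

By Cauchy's interlacing theorem, the sum in (B.2) is at most

$$
\sum_{i=1}^d\log_+\frac{9\zeta d^2}{4g_0i^2}\le\int_0^\infty\log_+\frac{9\zeta d^2}{4g_0y^2}\,dy=3d\sqrt{\zeta/g_0}.
$$

Now suppose that $a\ge x$. Let $v$ be a unit vector in the range of $\Pi$. Put $u=1_Wv$, $u_{t+1}=0$ and $V=\sum_{j\in W}(u_j-u_{j+1})^2$. Then

$$
v'\Sigma v\ge\|v-u\|^2+g_0V,\qquad u_{q+1}^2=\sum_{j\in W}(u_j^2-u_{j+1}^2)\le2\sqrt V .
$$

Lemma 3.1(i) and (A.1) give $p^2\|\Pi u\|^2\le u'Au\le qd\,(V+2\sqrt V)$. Since $qd/p^2=d/(4a)\le1/2$, we obtain

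$$
1=\|\Pi v\|\le\|v-u\|+(V/2+\sqrt V)^{1/2}.
$$

Hence $v'\Sigma v$ is bounded below by a positive constant depending only on $g_0$. The sum in (B.2) therefore vanishes for small $\zeta$. ∎

**B.1. Proof of Theorem 4.1.** For $q\in\mathcal Q_T$ put

$$
t_0(q)=\max\bigl\{q,\lfloor q+a_q-4a_q^{1/3}(\log T)^{2/3}\rfloor\bigr\},\qquad t_1(q)=\lfloor q+a_q+(1-\delta)x_q\rfloor .
$$

Both times are within $O(w_T)$ of $q+a_q$, and $t_1\le T$ for large $T$. By Theorem 3.1(ii) with $B=1$, the laws of $e(t_0)$ with and without the change are within $O(T^{-1/2})$ in total variation. If $t_0=q$, they coincide.

Let $Q_q$ and $Q_0$ be the corresponding laws of $e(t_1)$. Under $Q_q$, the log-likelihood ratio $\log(dQ_q/dQ_0)$ is distributed as

$$
\tfrac12\sum_i\bigl\{(\mu_i-1)\xi_i^2-\log\mu_i\bigr\},\qquad\xi_i\text{ i.i.d. }N(0,1).
$$

Apply Lemma B.1 with $x=t_1-q-a_q\le(1-\delta)x_q$. The variance of the log-likelihood ratio is $O(L)$. Its mean is at most $(1-\delta)L+o(L)$, by (4.1) and the monotonicity of $J_{q,x}(k)/x$. Chebyshev's inequality gives

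$$
Q_q(E)\le e^{(1-\delta/2)L}Q_0(E)+o(1),
$$

uniformly in $E$ and $q$.

For each $T$ choose $s$ so large that Lemma A.1 applies to these finitely many comparisons. Since $\bar P_0(\tau\le T)\le\alpha+o(1)$, we get

$$
\bar P_q(\tau\le t_1)\le\alpha+e^{(1-\delta/2)L}\,\bar P_0(t_0<\tau\le t_1)+o(1). \tag{B.3}
$$

The map $q\mapsto q+a_q$ has derivative $\nu_q\ge\kappa$ on the half-line where $a_q\le(1-\kappa)q$. Each time point therefore lies in $O(w_T)$ of the intervals $(t_0(q),t_1(q)]$, and

$$
\sum_{q\in\mathcal Q_T}\bar P_0\bigl(t_0(q)<\tau\le t_1(q)\bigr)=O(w_T).
$$

Let $\mathcal N_T$ be the set of $q$ whose summand exceeds $w_TT^{-1}\log T=e^{-L}\log T$. It has $O(T/\log T)$ elements. For all other $q$, the middle term in (B.3) is at most $e^{-\delta L/2}\log T\to0$. The infimum over $\beta$ is at most the average over $\beta$, which completes the proof. ∎

**B.2. Proof of Theorem 4.2.** The law of $R_T$ is free of $\beta$ and $\sigma$. We exhibit one triple whose statistic exceeds its control limit with probability tending to one.

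*Choice of the triple.* Let $r$ be the smallest multiple of $m$ with $r>q$. Let $t$ be the first inspection time for $r$ with

$$
x:=t-r-a_r\ge(1+\delta/2)x_q.
$$

We have $m=o(w_T)$, $nm/w_T\to\infty$ and $x_q\asymp w_T$. Hence such a time exists for large $T$, the pair $(r,x)$ is regular, and

$$
t\le q+a_q+(1+\delta)x_q\le T.
$$

Write $J=J_{r,x}$. Since $a_r\le a_q$ and $\nu_r/\nu_q\to1$, (4.1) gives $J(k)\ge(1+\delta/3)L$ for large $T$.

As $\zeta\downarrow0$, the function $\chi(f/(f+\zeta))\le\frac12\log(1+\zeta/f)$ tends to zero in $L^1$ and uniformly on $[\pi/2,\pi]$. The function $\frac12(1-1/(f+\zeta))$ is a uniform limit of members of $\{b_l\}$. By Lemma 3.2 we can thus fix $l$, independently of $T$ and $q$, such that $\varphi=1/(1-2b_l)$ satisfies $J(\chi(f/\varphi))\le\delta L/12$. For large $T$ we have $l\le n$. The identity

$$
b_lf-\tfrac12\log\varphi=k-\chi(f/\varphi)
$$

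then shows that

$$
J(b_lf)\ge u_0+(1+\delta/4)L,\qquad u_0:=\tfrac12J(\log\varphi)=O(L). \tag{B.4}
$$

Put $B=\Pi\Gamma_{(r,t]}(b_l)\Pi$ and $S=e(t)'Be(t)$, so that $U_{r,t,l}=S/\widehat\sigma_t^2$. Note also that

$$
t-p\ge r+a_r-p=(\sqrt r-\sqrt{a_r})^2\ge c'T
$$

for some $c'>0$.

*The control limit.* The function $F(u)=-\frac12\log(1-2u)$ is Lipschitz on the convex hull of $0$ and the range of $b_l$. By Theorem 3.2(i),

$$
\log E_0e^S=\operatorname{tr}F(B)=u_0+o(L).
$$

Markov's inequality gives

$$
P_0\bigl(S>u_0+(1+\delta/16)L\bigr)\le e^{-(1+\delta/16+o(1))L}.
$$

Under $H_0$, $(t-p)\widehat\sigma_t^2$ is chi-squared with $t-p$ degrees of freedom. Hence $\widehat\sigma_t^2$ leaves any fixed neighborhood of $1$ with probability exponentially small in $T$. Since $u_0=O(L)$ and $N_T\le n^{5/2}e^L$, it follows for large $T$ that

$$
c_{r,t,l}\le u_0+(1+\delta/8)L. \tag{B.5}
$$

*The power.* Since $r>q$, we have $1_{(r,t]}\Sigma1_{(r,t]}=\Gamma_{(r,t]}(f)$. By Theorem 3.2,

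$$
E_qS=\operatorname{tr}(B\Sigma)=J(b_lf)+o(L),\qquad\operatorname{Var}_qS\le2\|\Sigma\|^2\|B\|_2^2=O(L).
$$

The pair $(q,t-q-a_q)$ is regular as well, so $|\operatorname{tr}(\Pi D)|\le\|D\|\,\|\Pi1_{(q,t]}\|_2^2=O(L)$. Thus $\widehat\sigma_t^2$ has mean $1+O(L/T)$ and variance $O(1/T)$.

Consequently, $U_{r,t,l}=J(b_lf)+o_P(L)$. By (B.4) and (B.5), $P_q(U_{r,t,l}>c_{r,t,l})\to1$. On this event $R_T\le t$. ∎

**B.3. Proof of Corollary 4.1.** In cases (i) and (ii) we have $w_T\asymp\log T$, $L\sim\log T$ and $\nu_q\to1$. Divide (4.1) by $\log T$, use

$$
x_q-a_q\cot^2(\omega/2)=d_q-a_q/\sin^2(\omega/2),
$$

and apply dominated convergence along subsequences on which $d_q/\log T$ converges. The limiting equation has a unique solution. For $\lambda>0$ its left-hand side is less than $yI$, so that $y>1/I$.

In case (iii), $x_q/a_q\to0$. The integral in (4.1) is then confined to a shrinking neighborhood of $\pi$, on which $\cot^2(\omega/2)\sim(\pi-\omega)^2/4$. Hence

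$$
L\sim\frac{k(\pi)}{\pi\nu_q}\int_0^{\infty}\Bigl(x_q-\frac{a_qy^2}4\Bigr)_+dy=\frac{4k(\pi)}{3\pi\nu_q}\,\frac{x_q^{3/2}}{a_q^{1/2}}.
$$

Solving for $x_q$ gives the claim. The formula for $L$ follows from $w_T\asymp a_q^{1/3}(\log T)^{2/3}$. ∎

**B.4. Proof of Corollary 4.2.** We have

$$
\frac{a_q}q\to\frac{\lambda^2}{4\vartheta^2}<1,\qquad \frac{q+a_q}T\to\vartheta+\frac{\lambda^2}{4\vartheta}.
$$

In case (i) the second limit is less than $1$. Then $q\in\mathcal Q_T$ for small $\kappa$ and large $T$, and Theorem 4.2 applies. In case (ii) the limit exceeds $1$. Then $a_q-(T-q)$ is positive and of order $T$, and Theorem 3.1(ii) applies with $t=T$ and $B=1$. ∎
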